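# Strong Uniqueness of Metric Projections onto Polyhedra in Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $X\neq\{0\}$ be a real Banach space with unit ball $U$ and unit sphere $S$. We write $U^*$ and $S^*$ for the ball and the sphere of $X^*$, and $E$ for the set of extreme points of $U^*$. The space $X$ is *polyhedral* if the unit ball of each of its finite-dimensional subspaces is a polytope. It has *property* $(*)$ [12, 11] if no weak\* accumulation point of $E$ takes the value 1 at a point of $S$. By weak\* compactness, this means that every $u\in S$ satisfies the condition

$$\text{for some }\eta>0,\text{ only finitely many } g\in E \text{ have } g(u)>1-\eta. \tag{1}$$

In finite dimensions, $(*)$ is the same as polyhedrality. All closed subspaces of $c_0$ have $(*)$.

A *polyhedron* is a nonempty set $\{x\in X: Bx\le c\}$, where $B=(b_1,\dots,b_r)$ with $b_i\in X^*$, $c\in\mathbb R^r$, and the inequality is componentwise. A *generalized polyhedron* is a nonempty intersection of a polyhedron with a closed affine subspace, of any dimension and codimension. For a nonempty closed convex set $K$, put

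$$d(z,K):=\inf_{x\in K}\|z-x\|,\qquad P_K(z):=\{x\in K:\|z-x\|=d(z,K)\}.$$

The set $K$ is *proximinal* if $P_K(z)\ne\emptyset$ for all $z$. The metric projection $P_K$ is *Hausdorff strongly unique at $z$*, with constant $\beta>0$, if

$$P_K(z)\neq\emptyset\quad\text{and}\quad \|z-x\|\ge d(z,K)+\beta\, d(x,P_K(z))\quad\text{for } x\in K. \tag{2}$$

It is *uniformly* so if one $\beta$ serves for all $z\in X$. Every $x\in P_K(w)$ satisfies $\|z-x\|\le d(z,K)+2\|w-z\|$. Hence, as in Cheney's argument [5, p. 82], if (2) holds at both $w$ and $z$, then the Hausdorff distance $H$ obeys

$$H(P_K(w),P_K(z))\le \frac2\beta\,\|w-z\|. \tag{3}$$

W. Li [17] proved (2) and (3) for all polyhedra in a finite-dimensional polyhedral space, with $\beta$ depending only on $B$ and $X$. The purpose of this note is to find the Banach spaces in which his theorem holds for all proximinal polyhedra. They are exactly the spaces with property $(*)$. In these spaces we also obtain a local version for generalized polyhedra. In an arbitrary Banach space, we decide when (2) holds for all polyhedra with normals in a given finitely generated cone, and we identify the best constant. Two known theorems will be needed.

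**HOFFMAN'S THEOREM [14].** *Let $a_1,\dots,a_k$ be continuous linear functionals on a Banach space $V$. There is $\gamma>0$ such that, for every $x\in V$, every consistent system $a_i(y)\le t_i$ $(1\le i\le k)$ has a solution $y$ with*
$$\|x-y\|\le\gamma\max_i\,(a_i(x)-t_i)_+ .$$

**LINDENSTRAUSS'S THEOREM [18].** *No infinite-dimensional dual Banach space is polyhedral.*

*Remark.* Hoffman worked in $\mathbb R^n$. The form above follows by passing to a finite-dimensional complement of $\bigcap_i\ker a_i$. We also use Ekeland's variational principle [8] and the Bishop–Phelps theorem [2], which says that the support points of a closed convex subset of a Banach space are dense in its boundary.

**THEOREM 1.** *For a real Banach space $X$, the following are equivalent.*

(a) *$X$ has property $(*)$.*

(b) *For every proximinal hyperplane $K$, the map $P_K$ is Hausdorff strongly unique at some point outside $K$.*

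(c) *For every proximinal polyhedron $K=\{x:Bx\le c\}$, there is $\beta>0$, depending only on $B$ and $X$, such that (2) and (3) hold for all $w,z\in X$.*

(d) *If $K$ is a generalized polyhedron, $z_0\notin K$, and $P_K(z_0)\ne\emptyset$, then there are $\rho,\beta>0$ such that (2) and (3) hold for all $w,z$ within distance $\rho$ of $z_0$.*

The proof follows three lemmas and Theorem 2, none of which assumes $(*)$. For $u\in S$, $f\in S^*$, and $x\in K$, let

$$J(u):=\{g\in U^*:g(u)=1\},\qquad \Phi(f):=\{y\in U:f(y)=1\},$$
$$N_K(x):=\{n\in X^*: n(y-x)\le0\text{ for } y\in K\}.$$

Recall that, for $t>0$, we have $x\in P_K(x+tu)$ if and only if $J(u)$ meets $N_K(x)$. We call $f\in S^*$ a *QP-point* (quasi-polyhedral point; cf. [13]) if there is $\delta>0$ such that $f\in J(u)$ whenever $u\in S$ and $d(f,J(u))<\delta$. If $f$ is a QP-point, so is $-f$.

**LEMMA 1.** *Let $K$ be nonempty, closed, and convex, and let $\beta>0$. Then (2) holds for all $z\in X$ if and only if, for all $u\in S$ and $x\in K$,*

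$$J(u)\cap N_K(x)\ne\emptyset\qquad\text{or}\qquad \operatorname{dist}(J(u),N_K(x))\ge\beta. \tag{4}$$

*Proof.* Assume (2), let $J(u)\cap N_K(x)=\emptyset$, and put $z:=x+u$. Then $D:=d(x,P_K(z))>0$. For $g\in J(u)$, $n\in N_K(x)$, and $y\in P_K(z)$,

$$d(z,K)\ge g(z-y)=1-g(y-x)\ge 1-\|g-n\|\,\|y-x\|.$$

Thus $\beta D\le 1-d(z,K)\le\|g-n\|D$, which gives (4).

Conversely, assume (4), and let $z\in X$, $x\in K$, and $0<\beta'<\beta$. Ekeland's principle gives a point $y\in K$ that minimizes $\|z-\cdot\|+\beta'\|\cdot-y\|$ on $K$ and satisfies

$$\|z-y\|+\beta'\|x-y\|\le\|z-x\|.$$

If $y\neq z$, put $u:=(z-y)/\|z-y\|$. The subdifferential sum rule gives $\operatorname{dist}(J(u),N_K(y))\le\beta'$, so $J(u)$ meets $N_K(y)$ by (4). Hence $y\in P_K(z)$, and this is also true if $y=z$. Therefore (2) holds with $\beta'$. Now let $\beta'\uparrow\beta$. ∎

**LEMMA 2.** *For $f\in S^*$, the following are equivalent.*

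(i) *$f$ is a QP-point.*

(ii) *$P_{\ker f}$ is Hausdorff strongly unique at some point outside $\ker f$.*

(iii) *$\Phi(f)\ne\emptyset$ and, for some $\kappa>0$, $d(x,\Phi(f))\le\kappa(1-f(x))$ for all $x\in U$.*

(iv) *$\Phi(f)\ne\emptyset$ and, for some $\delta>0$, $\|f+h\|=1+\sup_{\Phi(f)}h$ whenever $\|h\|\le\delta$.*

*If (iv) holds, then every $g\in S^*$ with $0<\|g-f\|<\delta$ is an interior point of a segment $[f,g']\subset S^*$.*

*Proof.* (i)⇒(ii). Every normal cone of $\ker f$ is $\mathbb Rf$. Take $\delta$ from the definition of a QP-point. If $g\in J(u)$ and $\|g-tf\|<\delta/2$, then $\bigl||t|-1\bigr|<\delta/2$. So $g$ is at distance less than $\delta$ from $f$ or from $-f$, and $J(u)$ contains $f$ or $-f$. Lemma 1 applies with $\beta=\delta/2$.

(ii)⇒(iii). By homogeneity, we may assume (2) at a point $z$ with $f(z)=1$. Then $P_{\ker f}(z)=z-\Phi(f)$. So $\Phi(f)\ne\emptyset$, and $\beta\,d(v,\Phi(f))\le\|v\|-1$ whenever $f(v)=1$. Fix $v_0\in\Phi(f)$. Given $x\in U$, put $t:=1-f(x)$ and $v:=x+tv_0$. This yields $d(x,\Phi(f))\le t+t/\beta$.

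(iii)⇒(iv). If $\|h\|\le1/\kappa$ and $x\in U$, then

$$(f+h)(x)\le f(x)+\sup_{\Phi(f)}h+\|h\|\,d(x,\Phi(f))\le1+\sup_{\Phi(f)}h .$$

The opposite inequality for $\|f+h\|$ is clear.

Now assume (iv), and let $g\in S^*$ with $0<\|g-f\|<\delta$. Then $\sup_{\Phi(f)}(g-f)=0$. Hence $\|f+t(g-f)\|=1$ for $0\le t\le\delta/\|g-f\|$, which is the last assertion. If such a $g$ lies in $J(u)$, then both endpoints of the segment lie in $J(u)$. This proves (i). ∎

**LEMMA 3.** *Let $M$ be a polyhedron in a finite-dimensional subspace of $X^*$. If every point of $M\cap S^*$ is a QP-point, then $M\cap U^*$ is a polytope.*

*Proof.* An extreme point of the compact convex set $M\cap U^*$ that has norm less than 1 is a vertex of $M$. So if there are infinitely many extreme points, a sequence $g_k\in M\cap S^*$ of them converges to some $f\in M\cap S^*$, with $g_k\ne f$. Near $f$, the set $M$ coincides with a cone with vertex $f$. Thus, for large $k$, the segment $[f,g_k]$ extends beyond $g_k$ within $M$. By Lemma 2, it also extends within $S^*$. This contradicts the extremality of $g_k$. ∎

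Given $B=(b_1,\dots,b_r)$, write $K_c:=\{x:Bx\le c\}$. For $I\subset\{1,\dots,r\}$, let $C_I$ be the convex cone generated by $\{b_i:i\in I\}$, with $C_\emptyset:=\{0\}$. Let $C$ be the cone generated by all the $b_i$. Define

$$\beta(B):=\inf\{\operatorname{dist}(J(u),C_I): I\subset\{1,\dots,r\},\ u\in S,\ J(u)\cap C_I=\emptyset\}.$$

**THEOREM 2.** *Let $X$ be any real Banach space, and suppose that every $f\in C\cap S^*$ is a QP-point. Then $\beta(B)>0$, and every nonempty $K_c$ satisfies (2) and (3) for all $w,z\in X$ with $\beta=\beta(B)$. No larger constant is valid in (2) for all $c$ and $z$. Moreover, there is a selection $s(z,c)\in P_{K_c}(z)$ that is jointly Lipschitz on $\{(z,c):K_c\ne\emptyset\}$.*

*Conversely, if the half-space $\{x:f(x)\le0\}$, where $f\in S^*$, satisfies (2) at some exterior point, then $f$ is a QP-point. Thus the hypothesis is necessary and sufficient for all polyhedra defined by functionals from $C$ to have uniformly Hausdorff strongly unique metric projections.*

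*Proof.* Suppose that $\beta(B)=0$. Then, for some $I$, there are $g_k\in J(u_k)$ and $n_k\in C_I$ with $\|g_k-n_k\|\to0$ and $J(u_k)\cap C_I=\emptyset$. The cone $C_I$ is closed and finite-dimensional, so we may assume that $n_k\to f\in C_I\cap S^*$. Then $g_k\to f$. Since $f$ is a QP-point, $f\in J(u_k)$ for large $k$, a contradiction.

By Farkas' lemma, $N_{K_c}(x)=C_I$ with $I=\{i:b_i(x)=c_i\}$. Lemma 1 therefore gives (2), and hence (3), with $\beta=\beta(B)$. Every $C_I$ occurs as a normal cone: take $x=0$, with $c_i=0$ for $i\in I$ and $c_i=1$ otherwise. So Lemma 1 also shows that $\beta(B)$ is the best constant.

We turn to the selection. By Lemma 3, $C\cap U^*$ is a polytope. For each face whose relative interior contains a point $f\in S^*$, choose one such $f$ and a vector in $\Phi(f)$. All functionals in that face take the value 1 at this vector. We obtain $u_1,\dots,u_m\in S$ with

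$$\|f\|=\max_jf(u_j)\qquad\text{for } f\in C.$$

(If $C=\{0\}$, take any $u_1\in S$.) For $K_c\neq\emptyset$, consider the linear program

$$\text{minimize }\ \sum_j\lambda_j\qquad\text{subject to}\quad\lambda\ge0,\quad\sum_j\lambda_jBu_j\ge Bz-c .$$

Its dual maximizes $\mu^T(Bz-c)$ over those $\mu\ge0$ for which $f:=\sum_i\mu_ib_i$ has norm at most 1. The dual is feasible, and $\mu^T(Bz-c)\le f(z-y)\le\|z-y\|$ for $y\in K_c$. So both programs have solutions, and their common value is at most $d(z,K_c)$.

This value is a maximum over the finitely many dual vertices, and hence is Lipschitz in $(z,c)$. By Hoffman's Theorem, the polytope of optimal $\lambda$ is Lipschitz in $(z,c)$ for the Hausdorff metric. Let $\lambda(z,c)$ be its Steiner point, which belongs to the polytope and depends on it in a Lipschitz way [20]. Then

$$s(z,c):=z-\sum_j\lambda_j(z,c)u_j$$

is Lipschitz, lies in $K_c$, and is within $d(z,K_c)$ of $z$.

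For the converse, note that a point $z$ with $f(z)>0$ has the same nearest points in the half-space as in $\ker f$, and apply Lemma 2. ∎

*Proof of Theorem 1.* Each of (c) and (d) implies (b). For $f\in S^*$, the hyperplane $\ker f$ is proximinal exactly when $f$ attains its norm. So, by Lemma 2, (b) is equivalent to

(b′) *every norm-attaining $f\in S^*$ is a QP-point.*

We prove (b′)⇒(c), (a)⇒(d), and (b′)⇒(a).

**(b′)⇒(c).** By Theorem 2, it suffices to show that each $f\in C\cap S^*$ attains its norm. Let $Y:=\bigcap_i\ker b_i$. The functional $f$ is bounded above on $K$. By linear programming in the finite-dimensional space $X/Y$, it attains its maximum over $K$ at some $x$. Since $(X/Y)^*=Y^\perp$, there is also $v\in X$ with $d(v,Y)=f(v)=1$. Put $z:=x+v$. As $x+Y\subset K$, we have $d(z,K)\le1$. For $y\in P_K(z)$,

$$1\ge\|z-y\|\ge f(z-y)\ge f(z-x)=1 .$$

Thus $f$ attains its norm at $z-y$.

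**(a)⇒(d).** Fix $y_0\in P_K(z_0)$, and put $d_0:=\|z_0-y_0\|>0$. By (1), the set $E_0:=\{g\in E:g(z_0-y_0)=d_0\}$ is finite. Define

$$p(v):=\max_{g\in E_0}g(v),\qquad q(v):=\sup_{g\in E\setminus E_0}g(v).$$

These functions are convex and 1-Lipschitz, and $\|v\|=\max\{p(v),q(v)\}$. By (1) again, $q(z_0-y_0)\le d_0-\eta$ for some $\eta>0$.

For $y$ near $y_0$, we have $p(z_0-y)=\|z_0-y\|$. So $y_0$ is a local, and hence global, minimizer of $p(z_0-\cdot)$ on $K$. Consequently,

$$m(z):=\inf_{y\in K}p(z-y)\qquad\text{satisfies}\qquad|m(z)-d_0|\le\|z-z_0\|.$$

This infimum is a bounded linear program involving finitely many functionals on an affine space, so its set $M(z)$ of minimizers is nonempty. Apply Hoffman's Theorem in the direction space of that affine space, to the $b_i$ and the functionals $-g$, $g\in E_0$. We obtain $\gamma>0$ such that, for all $z\in X$ and $x\in K$, there is $x'\in M(z)$ with

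$$\|x-x'\|\le\gamma\,\bigl(p(z-x)-m(z)\bigr). \tag{5}$$

Let $\rho:=\eta/(4+4\gamma)$ and $\|z-z_0\|\le\rho$, and write $m=m(z)$. Taking $x=y_0$ in (5) gives $y_z\in M(z)$ with $\|y_z-y_0\|\le2\gamma\rho$. Then

$$q(z-y_z)\le d_0-\eta+\rho+2\gamma\rho\le m-\eta/2 .$$

It follows that $d(z,K)=m$ and $y_z\in P_K(z)$.

Now let $x\in K$, $\varepsilon:=\|z-x\|-m$, and $a:=(1+\gamma)\varepsilon$. The point $x'$ from (5) satisfies $\|x-x'\|\le\gamma\varepsilon$ and $\|z-x'\|\le m+a$. Put

$$t:=\frac{2a}{2a+\eta},\qquad y:=(1-t)x'+ty_z\in M(z).$$

By convexity, $q(z-y)\le m+(1-t)a-t\eta/2=m$. Hence $y\in P_K(z)$. Also, $\|x'-y\|\le t(2m+a)\le(1+4m/\eta)a$. Therefore

$$d(x,P_K(z))\le\Bigl[\gamma+(1+\gamma)\Bigl(1+\frac{4(d_0+\rho)}{\eta}\Bigr)\Bigr]\varepsilon .$$

This is (2) with a constant independent of $z$ in the ball, and (3) follows.

**(b′)⇒(a).** Under (b′), every point of every $J(u)$ is a QP-point.

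*Step 1. Each $J(u)$ is finite-dimensional.* Otherwise, choose linearly independent $g_1,g_2,\ldots\in J(u)$, and put

$$f:=\sum_{n\geq1}2^{-n}g_n\in J(u),\qquad D:=\{h\in X^*:f\pm h\in J(u)\}.$$

The set $D$ is convex, symmetric, and weak\* compact, and it contains $2^{-n}(g_n-g_1)$ for $n\ge2$. Let $\sigma(x):=\max_{h\in D}h(x)$. By the bipolar theorem, $D$ is the unit ball of the dual of the normed space $(X/\ker\sigma,\sigma)$. So $Z:=\operatorname{span}D$, with unit ball $D$, is an infinite-dimensional dual Banach space.

Let $V$ be a finite-dimensional subspace of $Z$. All members of $f+V$ take the value 1 at $u$, so

$$T:=(f+V)\cap U^*=(f+V)\cap J(u).$$

By Lemma 3, $T$ is a polytope. Hence so is $D\cap V=(T-f)\cap(f-T)$. Thus $Z$ is polyhedral, contrary to Lindenstrauss's Theorem.

For the remaining steps, let

$$W(u):=\bigcap_{g\in J(u)}\ker g,\qquad F(u):=U\cap(u+W(u))=\{x\in S:J(x)\supset J(u)\}.$$

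Interiors of $F(u)$ are taken relative to $u+W(u)$. By Step 1, $W(u)^\perp=\operatorname{span}J(u)$, and $F(u)=\Phi(f)$ for any $f$ in the relative interior of $J(u)$. We claim that

$$\text{if } h\in X^* \text{ attains its maximum over } F(u)\text{ at } x,\text{ then } h\in\operatorname{span}J(x). \tag{6}$$

Indeed, Lemma 2(iv) gives $\|f+\varepsilon h\|=(f+\varepsilon h)(x)$ for small $\varepsilon>0$. So both $f+\varepsilon h$ and $f$ belong to $\operatorname{span}J(x)$.

*Step 2. If $F(u)$ has an interior point, then (1) holds at $u$.* The point $u$ must itself be interior. Otherwise, some $h\notin W(u)^\perp$ would attain its maximum over $F(u)$ at $u$, contrary to (6). So there is $\theta>0$ such that $u+w\in U$ for all $w\in W(u)$ with $\|w\|\le\theta$. For $g\in U^*$, this gives

$$d(g,\operatorname{span}J(u))=\|g|_{W(u)}\|\le(1-g(u))/\theta .$$

If (1) failed at $u$, there would be distinct $g_k\in E$ with $g_k(u)\to1$. By the last inequality and Step 1, a subsequence would converge in norm to a point of $J(u)$. This is impossible, since by Lemma 2 a QP-point has a norm neighborhood that contains no other member of $E$.

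*Step 3. If (1) holds at some $x\in F(u)$, then $F(u)$ has an interior point.* Let $y:=(x+u)/2$, and take $\eta$ from (1) at $x$. All but finitely many $g\in E$ satisfy $g(y)\le1-\eta/2$. Each of the remaining ones either lies in $J(u)$ or has $g(y)<1$. Hence $\sup\{g(y):g\in E\setminus J(u)\}<1$, and $y+w\in U$ for all small $w\in W(u)$.

*Step 4.* Suppose that (1) fails at some $u_1\in S$. We construct a sequence of such points. If (1) fails at $u_n$, then $F(u_n)$ has empty interior by Step 2, and (1) fails at every point of $F(u_n)$ by Step 3. Apply the Bishop–Phelps theorem in $u_n+W(u_n)$, and extend the supporting functional to $X$. We obtain $u_{n+1}\in F(u_n)$ with $\|u_{n+1}-u_n\|\le2^{-n}$, and $h\notin\operatorname{span}J(u_n)$ attaining its maximum over $F(u_n)$ at $u_{n+1}$. By (6),

$$J(u_n)\subset J(u_{n+1})\qquad\text{and}\qquad\dim\operatorname{span}J(u_n)<\dim\operatorname{span}J(u_{n+1}).$$

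The sequence $(u_n)$ converges to some $u\in S$, and $J(u)$ contains every $J(u_n)$. This contradicts Step 1. ∎

The last two theorems mark the limits of these results. The first shows that the local estimate (2) in Theorem 1(d) cannot be made global in any infinite-dimensional Banach space, even for lines.

**THEOREM 3.** *Suppose that $P_L$ is uniformly Hausdorff strongly unique for every one-dimensional subspace $L$ of the Banach space $X$, with a constant that may depend on $L$. Then $X$ is finite-dimensional and polyhedral.*

*Proof.* The hypothesis passes to closed subspaces, so we may assume that $X$ is separable. Let $\Gamma$ be the set of all $g$ such that $J(u)=\{g\}$ for some $u\in S$. By Mazur's theorem, such points $u$ are dense in $S$. Hence $\|x\|=\sup_{g\in\Gamma}g(x)$, and it suffices to show that $\Gamma$ is finite.

For $L=\mathbb Rv$, the distance from $g$ to $N_L(0)=L^\perp$ is $|g(v)|/\|v\|$. So, by Lemma 1, $X$ is the union of the closed sets

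$$A_n:=\{v:\text{ each } g\in\Gamma\text{ has } g(v)=0\text{ or }|g(v)|\ge1/n\}.$$

By Baire's theorem, some $A_n$ has an interior point $v_0$. No $g\in\Gamma$ vanishes at $v_0$, since a small perturbation of $v_0$ would then leave $A_n$. Thus $\Gamma':=\{g/g(v_0):g\in\Gamma\}$ is bounded.

Fix $v\in X$ and $t\in\mathbb R$. Since $v-tv_0$ lies in some $A_k$, the nonzero numbers among

$$\frac{g(v)}{g(v_0)}-t=\frac{g(v-tv_0)}{g(v_0)},\qquad g\in\Gamma,$$

are bounded away from zero. So the bounded set $\{h(v):h\in\Gamma'\}$ has no accumulation point, and is finite. If $\Gamma'$ contained distinct $h_1,h_2,\dots$, Baire's theorem would give a vector $v$ outside all the hyperplanes $\ker(h_i-h_j)$, $i\ne j$, a contradiction. Hence $\Gamma'$ and $\Gamma$ are finite. ∎

Theorem 2 passes from the linear estimate in Lemma 2(iii), for single functionals, to polyhedra. If that estimate is weakened at just one pair $\pm f_0$, even the existence of best approximations can fail.

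**THEOREM 4.** *Let $X$ be a nonreflexive Banach space. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, increasing, and concave, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. Then $X$ has an equivalent norm for which there are a closed subspace $Y$ of codimension two and $f_0\in Y^\perp\cap S^*$ such that*

(i) *every $f\in Y^\perp\cap S^*$ other than $\pm f_0$ is a QP-point;*

(ii) *$\Phi(f_0)\ne\emptyset$ and, for some $\kappa$, $d(x,\Phi(f_0))\le\kappa\,\omega(1-f_0(x))$ for all $x\in U$;*

(iii) *$Y$ is not proximinal.*

*Proof.* Write $X=\mathbb R^2\times Y$, with points $(s,t,y)$, and let $U_Y$ be the original unit ball of $Y$. Since $Y$ is not reflexive, Šmulian's theorem gives a decreasing sequence of nonempty closed convex subsets of $U_Y$ with empty intersection. Choosing $y_n$ in the $n$th set, we have

$$\bigcap_N\overline{\operatorname{conv}}\{y_n:n\ge N\}=\emptyset. \tag{7}$$

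Let $\tau_n:=2^{-n}$ and $s_n:=\omega(\tau_n)$, so that $s_n\to0$ and $\tau_n/s_n\to0$. Put

$$p_n:=(s_n,1-\tau_n,y_n),\qquad q_n:=(-s_n,1,y_n),$$
$$G:=\{\pm p_n,\pm q_n:n\ge1\}\cup\{(0,0,y):y\in U_Y\}.$$

The closed convex hull $U$ of $G$ is bounded and symmetric. It has interior points, because $p_1$ and $q_1$ are independent modulo $Y$. We take $U$ as the new unit ball and set $f_0(s,t,y):=t$.

(i) Let $f(s,t,y)=\alpha s+\lambda t$ have norm 1, with $\alpha\ne0$. We may assume that $\lambda\ge0$. Both $f(p_n)$ and $f(q_n)$ tend to $\lambda$. For large $n$, the former exceeds $\lambda$ if $\alpha>0$, and the latter does if $\alpha<0$. Hence $\lambda<1$. It follows that $\Phi(f)\neq\emptyset$ and that, for some $\eta>0$, every $x\in G$ has $f(x)=1$ or $f(x)\le1-\eta$. So the inequality of Lemma 2(iii) holds on $G$ with $\kappa=2/\eta$. By convexity and continuity, it holds on $U$.

(ii) We have $q_n\in\Phi(f_0)$ and

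$$\|p_n-q_n\|=O(s_n)=O\bigl(\omega(1-f_0(p_n))\bigr).$$

On the rest of $G$, we have $f_0\le0$, and the distance to $\Phi(f_0)$ is at most 2. So the inequality holds on $G$ for large $\kappa$. It extends to $U$, because $d(\cdot,\Phi(f_0))-\kappa\,\omega(1-f_0(\cdot))$ is convex and continuous there.

(iii) Let $z:=(0,1,0)$. Since $f_0(z)=1$ and $\|(0,1,y_n)-q_n\|\to0$, we have $d(z,Y)=1$. If this distance were attained, some point $(0,1,y)$ would be a limit of convex combinations $x_k$ of members of $G$. Let $\lambda_{kn}$ and $\mu_{kn}$ be the weights of $p_n$ and $q_n$ in $x_k$, and let $\theta_k$ be the remaining weight. Then

$$\theta_k+\sum_n\lambda_{kn}\tau_n\le1-f_0(x_k)\to0 .$$

So $\theta_k\to0$, and $\lambda_{kn}\to0$ for each $n$. Since $s_n\to0$, this gives $\sum_n\lambda_{kn}s_n\to0$. The first coordinate of $x_k$ tends to 0, so $\sum_n\mu_{kn}s_n\to0$ as well, and $\mu_{kn}\to0$ for each $n$. Thus $y$ belongs to the intersection in (7), a contradiction. ∎

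*Remarks.* When $X$ is finite-dimensional, the implication (a)⇒(c) of Theorem 1 is Li's theorem [17]. His proof applies Hoffman's Theorem to all the facets of the unit ball at once, and so needs their number to be finite. Later finite-dimensional work includes Lipschitz and piecewise affine selections [9, 10], geometric consequences of strong uniqueness [15], and extensions to restricted Chebyshev centers (see [21, Section 4]). Exact Hoffman constants for the solution sets of linear programs are studied in [4]. For $c_0$ itself, Theorem 1(c) can be reduced to [17], since norm-attaining functionals on $c_0$ are finitely supported.

The closest infinite-dimensional results concern *strong proximinality*. This asks that $d(x_k,P_K(z))\to0$ whenever $x_k\in K$ and $\|z-x_k\|\to d(z,K)$, with no rate. Godefroy and Indumathi [13] proved that (b′) makes every proximinal subspace of finite codimension strongly proximinal. The implication from $(*)$ to (b′) also goes back to their work. They define QP-points by means of norming elements of $X^{**}$, and the last assertion of Lemma 2 shows that the two definitions agree. Indumathi [16] proved Hausdorff continuity of the metric projection onto proximinal subspaces of finite codimension in subspaces of $c_0$. Fonf, Lindenstrauss, and Veselý [11] proved strong proximinality and Hausdorff continuity for all proximinal subspaces of spaces with $(*)$.

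Theorem 1 strengthens these last two conclusions to the linear estimate (2) and the Lipschitz estimate (3). The estimates are global in finite codimension, and local off the subspace in general, and they allow inequality constraints. The theorem also shows that $(*)$ is necessary for (2). We have not found this converse, (b′)⇒(a), in the literature. The characterization concerns strong uniqueness and not Lipschitz continuity alone, which also holds in Hilbert space.

Theorem 2 applies beyond polyhedral spaces. Let $X=C(T)$ with $T$ compact Hausdorff, and let $f=\sum_j\lambda_j\delta_{t_j}$ be a finitely supported measure of norm 1, with distinct $t_j$ and nonzero $\lambda_j$. Modifying a function near the points $t_j$ gives Lemma 2(iii) with $\kappa=1/\min_j|\lambda_j|$. So the theorem covers every polyhedron in $C(T)$ defined by finitely supported measures. For earlier results on subspaces of finite codimension in $C(T)$, see [6, 7].

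By [13], $\ker f$ is strongly proximinal exactly when the dual norm is strongly subdifferentiable at $f$. Moreover, if a subspace $Y$ of finite codimension is strongly proximinal, then all unit vectors of $Y^\perp$ have this property. In Theorem 4, every hyperplane containing $Y$ is strongly proximinal. For $\ker f_0$, this follows because (ii) gives $d(v,\Phi(f_0))\le\varepsilon+\kappa\,\omega(\varepsilon)$ when $f_0(v)=1$ and $\|v\|=1+\varepsilon$. Hence the necessary condition of Godefroy and Indumathi is not sufficient, even for proximinality. We know of no earlier example of this.

Two of the techniques used above are borrowed. Lemma 1 is a form of the subdifferential criterion for error bounds and weak sharp minima [1, 3], and the optimality of $\beta(B)$ is a consequence of that criterion. The convex combination at the end of the proof of (a)⇒(d) is Robinson's device [19].
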